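# Triangle Requirements of Angle-Based Gradient Laws for Local Formation Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which formation shapes can be locally stabilized, without communication, by descending a cost that depends only on angles. The law of Jing, Zhang, Lee and Wang uses the angles of the triangles of an undirected sensing graph. We allow every smooth similarity-invariant cost with a distributed gradient. Targets have distinct points, span the ambient space and have no collinear triangle. In the plane, we prove that their law stabilizes every target that any such law can stabilize, and we characterize these targets by a rank condition. In particular, $n$ agents need at least $n-2$ triangles. In dimension $d\ge3$ the answer is different. There are graphs of bounded degree, with a number of triangles bounded independently of $n$ (28 when $d=3$), on which every generic target is locally exponentially stabilizable. At least $\lceil d/2\rceil$ triangles are always needed, and stabilizability is no longer a generic property of the graph.

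## 1 Introduction

A common way to stabilize a formation is to let each agent descend a cost built from constraints that determine the target shape. It is then natural to ask whether every shape determined by the constraints can be stabilized in this way.

For distance constraints, infinitesimal rigidity is enough [2]. Each constraint involves two agents, and they sense each other.

For angle constraints, Jing, Zhang, Lee and Wang [1] proved that infinitesimal angle rigidity in the plane is equivalent to infinitesimal bearing rigidity. It is now known that angles determine every generic framework on a Laman graph [3]. The controller in [1], however, assumes much more, namely a spanning triangulated Laman graph in the sense of [4]. An angle involves three agents, and they can all evaluate the gradient of its squared error when they form a triangle.

Other designs change the type of controller. Examples are laws based on signed angle measurements [5], complex Laplacians [6] and directed non-triangulated graphs [7]. They are not designed as gradients of an angle cost, which is the property that keeps the centroid and the scale constant in [1].

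The closest general theory is due to Sakurama and coauthors. They showed that costs with distributed gradients are sums over cliques [8]. They also identified clique rigidity, meaning that the cliques determine the whole shape, as the network condition for coordination with relative measurements [9], including tasks with free scale [10]. The costs designed there are sums of nonnegative clique errors that vanish at the target, so a deformation preserving the shape of every clique costs nothing. In a general cost, the individual terms need not even be stationary at the target. Such *prestress* can stabilize a structure, as is well known for tensegrities [11].

This paper asks whether the triangles in [1] are needed, or whether a better angle cost could do without them. We obtain four results on local stabilization by smooth, distributed, similarity-invariant gradient laws.

(i) In the plane, a target can be stabilized by some such law if and only if it is stabilized by the law in [1]; see Theorem 1. Among graphs with $2n-3$ edges, exactly the triangulated Laman graphs qualify; see Corollary 1.

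(ii) In $\mathbb R^d$ with $d\ge3$, the edge vectors of the triangles must span $\mathbb R^d$; see Theorem 2.

(iii) For $d\ge3$ and suitable graphs, a bounded number of triangles suffices for all generic targets of any size; see Theorem 3. Thus clique rigidity is not necessary for local stabilization in space.

(iv) For $d\ge3$, consider an agent that lies in no triangle and is attached to a rigid triangulated base. It needs exactly $d(d+3)/2$ neighbors to be stabilizable in all generic positions; see Theorem 4.

The two impossibility proofs adapt the idea of Earnshaw's theorem [12], that a harmonic potential has no strict local minimum.

Section 2 states the problem and derives a splitting of the control input. Sections 3 and 4 treat the plane and higher dimensions. Section 5 gives examples, and Section 6 concludes.

*Notations:* $\mathcal G=(\mathcal V,\mathcal E)$ is an undirected graph with $n$ vertices and $m$ edges, and $\mathcal N_i$ is the neighbor set of $i$. A *triangle* is a set of three pairwise adjacent vertices. A *triangulated Laman graph* is built from one edge by repeatedly joining a new vertex to both ends of an existing edge. For $p=(p_1,\dots,p_n)\in\mathbb R^{dn}$, put
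$$e_{ij}=p_i-p_j,\qquad g_{ij}=e_{ij}/\|e_{ij}\|,\qquad \ell_{ij}=\log\|e_{ij}\|.$$
The gradient with respect to $p_i$ is $\nabla_i$, and a star denotes a value at the target. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

## 2 Preliminaries of angle-based gradient laws

### 2.1 The stabilization problem

A *target* is a framework $(\mathcal G,p^*)$ in $\mathbb R^d$, $d\ge2$, whose points are distinct and affinely span $\mathbb R^d$, and in which no triangle is collinear. Let $\mathscr S$ be the set of configurations similar to $p^*$.

A *trivial motion* is a vector field $X$ with components $X_i(p)=Sp_i+\xi$, where $\xi\in\mathbb R^d$ and $S$ is a skew-symmetric matrix plus a multiple of $I$. We write $Xf$ for the derivative of $f$ along $X$. Near $p^*$, the set $\mathscr S$ is a manifold whose tangent vectors are the values of the trivial motions.

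**Definition 1.** Let $U$ be a product of disjoint open balls centered at $p_1^*,\dots,p_n^*$. A smooth cost $V:U\to\mathbb R$ is *admissible* if

- (A1) $\nabla_iV$ depends only on $p_i$ and the $p_j$ with $j\in\mathcal N_i$;
- (A2) $XV=0$ for every trivial motion $X$.

The agents move by
$$\dot p_i=-\nabla_iV(p),\qquad i\in\mathcal V. \tag{1}$$
Condition (A1) says that no communication is used. Condition (A2) holds for every smooth function of angles, signed angles or ratios of distances. It lets each agent work in its own coordinate frame, and it keeps the centroid and the scale constant.

Two admissible costs will be used. The first is the cost of [1],
$$V_F=\tfrac12\sum_{(i,j,k)}\big(g_{ij}^Tg_{ik}-g_{ij}^{*T}g_{ik}^*\big)^2, \tag{2}$$
where the sum contains two angles of each triangle. The second is
$$V_w=\sum_{(i,j)\in\mathcal E}w_{ij}\ell_{ij},\qquad\text{with constants satisfying }\sum_{(i,j)\in\mathcal E}w_{ij}=0. \tag{3}$$

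**Definition 2.** An admissible cost *stabilizes* the target if, for every neighborhood $U'$ of $p^*$, all solutions of (1) starting sufficiently near $p^*$ stay in $U'$ and converge to a point of $\mathscr S$. The target is *stabilizable* if such a cost exists.

**Problem 1.** Determine which targets are stabilizable, and how many triangles they need.

Let $H_{ij}$ be the Jacobian of $\nabla_iV$ with respect to $p_j$, so that $H_{ji}=H_{ij}^T$. Differentiating (A2) with respect to $p_i$ gives
$$X\nabla_iV=\sum_{j\in\mathcal V}H_{ij}(Sp_j+\xi)=-S^T\nabla_iV. \tag{4}$$
Hence, at a critical point, the trivial motions lie in the null space of the Hessian. We say that $V$ has a *nondegenerate minimum* at $p^*$ if $\nabla V(p^*)=0$ and the Hessian is positive semidefinite with no other null vectors.

**Lemma 1.** *Let $V$ be admissible.*

*(i) If $V$ stabilizes the target, then $V(p)>V(p^*)$ for all $p\notin\mathscr S$ near $p^*$.*

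*(ii) If $V$ has a nondegenerate minimum at $p^*$, then it stabilizes the target with exponential convergence.*

**Proof.** (i) By (A2), there is a compact neighborhood $U'$ of $p^*$ with $V=V(p^*)$ on $\mathscr S\cap U'$. A solution starting at a nearby $p\notin\mathscr S$ converges to a point of this set. It is not constant, so $V$ strictly decreases along it.

(ii) By (4), $\mathscr S$ consists of equilibria near $p^*$. The Jacobian of (1) is negative definite on the normal space. The standard center manifold argument, as given in [1, Section 4.3], yields the claim. $\square$

### 2.2 Splitting of the control input

A *branch at $i$* is the vertex set of a connected component of the subgraph induced on $\mathcal N_i$. The next lemma shows that an agent responds to its branches separately.

**Lemma 2.** *If $V$ is admissible, then $\nabla_iV=\sum_KF_{i,K}$, where $K$ ranges over the branches at $i$ and $F_{i,K}=\sum_{j\in K}H_{ij}e_{ij}$. The vector $F_{i,K}$ depends only on the points of $K\cup\{i\}$, and*
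$$XF_{i,K}=-S^TF_{i,K} \tag{5}$$
*for every trivial motion $X$. Consequently, moving these points by a similarity $x\mapsto cRx+\xi$ close to the identity multiplies $F_{i,K}$ by $c^{-1}R$.*

**Proof.** By (A1), $H_{ij}=0$ for distinct nonadjacent $i,j$. At a given $p$, take $S=I$ and $\xi=-p_i$ in (4). This gives $\nabla_iV=\sum_{j\in\mathcal N_i}H_{ij}e_{ij}$.

For $j\in K$, apply (A1) at both $i$ and $j$. It shows that $H_{ij}$ depends only on $p_i$, $p_j$ and the positions of their common neighbors. All these common neighbors lie in $K$.

Differentiating (4) with respect to $p_j$ gives $XH_{ij}=-S^TH_{ij}-H_{ij}S$. Since $Xe_{ij}=Se_{ij}$, we obtain (5). Integrating (5) along the flow of $X$ proves the last statement. $\square$

## 3 Formations in the plane

Identify $\mathbb R^2$ with $\mathbb C$. For $x\in\mathbb C^n$, let $M(x)$ have one row $M_t(x)$ for each triangle $t=\{i,j,k\}$, $i<j<k$, defined by
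$$M_t(x)v=(x_j-x_k)v_i+(x_k-x_i)v_j+(x_i-x_j)v_k. \tag{6}$$
This is a complex form of the linear triangle constraints of [13]. The equation $M_t(p^*)v=0$ says that $v$ is a complex affine function of $p^*$ on $t$. The null space contains $\mathbf 1$ and $p^*$, so the rank is at most $n-2$.

The generic rank is known. The following is a special case of Whiteley's theorem on scene analysis [14]. A short proof is included in Appendix A.

**Lemma 3.** *If $x_1,\dots,x_n\in\mathbb C$ are algebraically independent, then a set of rows of $M(x)$ is independent if and only if any $k\ge1$ of its triangles cover at least $k+2$ vertices.*

**Theorem 1.** *For a target in the plane, the following are equivalent.*

*(a) The target is stabilizable.*

*(b) The cost $V_F$ stabilizes it with exponential convergence.*

*(c) $\operatorname{rank}M(p^*)=n-2$.*

*If $p^*$ is generic, they are also equivalent to the following.*

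*(d) $\mathcal G$ has $n-2$ triangles, any $k\ge1$ of which cover at least $k+2$ vertices.*

**Proof.** (a)⇒(c). Let $V$ be admissible and suppose that (c) fails. Choose $v\notin\operatorname{span}\{\mathbf 1,p^*\}$ with $M(p^*)v=0$. We show that
$$h(\zeta)=V(p^*+\zeta v)$$
is harmonic for small $\zeta\in\mathbb C$.

Let $K$ be a branch at $i$. Adjacent vertices of $K$ form a triangle with $i$, so they give the same value of $(v_j-v_i)/(p_j^*-p_i^*)$. Since $K$ is connected, this ratio is a constant $b_{i,K}$ on $K$.

Passing from $p^*$ to $p^*+\zeta v$ therefore moves $K\cup\{i\}$ by a single similarity, with complex multiplier $a=1+\zeta b_{i,K}$. By Lemma 2, $F_{i,K}$ is multiplied by $a/|a|^2=1/\bar a$. Hence
$$2\frac{\partial h}{\partial\zeta}=\sum_iv_i\,\overline{\nabla_iV(p^*+\zeta v)}=\sum_i\sum_K\frac{v_i\,\overline{F_{i,K}(p^*)}}{1+\zeta b_{i,K}}.$$
The right side is holomorphic, so $h$ is harmonic. By the mean value property, $h(\zeta)\le h(0)$ for some arbitrarily small $\zeta\ne0$.

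The set $\mathscr S$ lies in $\operatorname{span}\{\mathbf 1,p^*\}\cup\operatorname{span}\{\mathbf 1,\overline{p^*}\}$. The first subspace does not contain $p^*+\zeta v$ for $\zeta\ne0$. The second is closed and does not contain $p^*$, because $p^*$ is not collinear. Thus $p^*+\zeta v\notin\mathscr S$ for small $\zeta\neq0$. By Lemma 1(i), $V$ does not stabilize the target.

(c)⇒(b). The Hessian of $V_F$ at $p^*$ is positive semidefinite. Its null vectors are the motions under which two angles of each triangle are stationary. For a noncollinear triangle, this means that $(p_k-p_i)/(p_j-p_i)$ is stationary, which is the equation $M_t(p^*)v=0$. By (c), every null vector is trivial, and Lemma 1(ii) applies.

The implication (b)⇒(a) is immediate. For generic $p^*$, Lemma 3 gives (c)⇔(d). $\square$

The next result shows that, with the least possible number of edges, the graph assumption in [1] is necessary.

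**Corollary 1.** *A stabilizable target in the plane has at least $n-2$ triangles and at least $2n-3$ edges. A target in the plane with exactly $2n-3$ edges is stabilizable if and only if $\mathcal G$ is a triangulated Laman graph.*

**Proof.** The bound on triangles follows from (c). Put two triangles in the same class if they are linked by a chain of triangles in which consecutive members share an edge. Suppose there are $r$ classes, and class $s$ covers $n_s$ vertices and $m_s$ edges.

Order a class so that each triangle after the first shares an edge with an earlier one. Such a triangle adds either one vertex and two edges, or no vertex. Hence $m_s\ge2n_s-3$, and equality forces the class to form a triangulated Laman graph.

The rows of class $s$ have rank at most $n_s-2$, so (c) gives $\sum_s(n_s-2)\ge n-2$. Different classes share no edge. Therefore
$$m\ge\sum_s(2n_s-3)\ge2n-4+r\ge2n-3.$$
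If $m=2n-3$, then $r=1$, $n_1=n$ and $m_1=m$, so $\mathcal G$ is a triangulated Laman graph. Conversely, each vertex added in the construction of such a graph raises the rank of $M(p^*)$ by one. $\square$

## 4 Formations in higher-dimensional spaces

Throughout this section $d\ge3$.

### 4.1 A lower bound on the number of triangles

On an edge that lies in no triangle, the designer can choose only one number.

**Lemma 4.** *Let $V$ be admissible and let the edge $(i,j)$ lie in no triangle. Then $\{j\}$ is a branch at $i$, and $F_{i,\{j\}}=w_{ij}\nabla_i\ell_{ij}$ for a constant $w_{ij}=w_{ji}$.*

**Proof.** The vertex $j$ is isolated in $\mathcal N_i$. Put $f=F_{i,\{j\}}$ and fix $p$. For any skew-symmetric $S$ with $Se_{ij}=0$, the trivial motion with $\xi=-Sp_i$ leaves $p_i$ and $p_j$ at rest. Then (5) gives $Sf=0$. Since $d\ge3$, it follows that $f$ is parallel to $e_{ij}$.

Thus $f=w_{ij}e_{ij}/\|e_{ij}\|^2$, where $w_{ij}=e_{ij}^Tf=e_{ij}^TH_{ij}e_{ij}=w_{ji}$. By (5), $Xw_{ij}=0$ for every trivial motion. Trivial motions give arbitrary velocities to two distinct points, and $w_{ij}$ depends only on $p_i,p_j$. So $w_{ij}$ is constant. $\square$

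**Theorem 2.** *If the edge vectors of the triangles of a target do not span $\mathbb R^d$, then the target is not stabilizable. In particular, a stabilizable target has at least $\lceil d/2\rceil$ triangles.*

**Proof.** Let $V$ be admissible, and let $\mathcal E_0$ be the set of edges in no triangle. With the constants of Lemma 4, put
$$V_0=V-\sum_{(i,j)\in\mathcal E_0}w_{ij}\ell_{ij}.$$
Then $\nabla_iV_0=\sum_{|K|\ge2}F_{i,K}$.

For a connected component $C$ of $(\mathcal V,\mathcal E\setminus\mathcal E_0)$, the vector $T_C=\sum_{i\in C}\nabla_iV_0$ depends only on the points of $C$. Translation invariance gives $\sum_CT_C=0$, so each $T_C$ is constant. By (5) with $S=I$, it is also homogeneous of degree $-1$. Hence $T_C=0$, and $V_0$ is unchanged by small independent translations of the components.

Choose a unit vector $\nu$ orthogonal to all edges of triangles in the target. For small $b\in\mathbb R^d$, put
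$$p_i(b)=p_i^*+(\nu^Tp_i^*)\,b.$$
The number $\nu^Tp_i^*$ is constant on each component, so $V_0(p(b))$ is constant.

Now put $x=\nu+b$ and consider $(i,j)\in\mathcal E_0$. If $\nu^Te_{ij}^*=0$, then $e_{ij}$ does not change. Otherwise
$$e_{ij}(p(b))=(\nu^Te_{ij}^*)(x-a_{ij}),\qquad a_{ij}=\nu-\frac{e_{ij}^*}{\nu^Te_{ij}^*}\in\nu^\perp.$$
Up to an additive constant, $V(p(b))$ therefore equals
$$h(x)=\sum w_{ij}\log\|x-a_{ij}\|,$$
where the sum is over the edges of the second kind. For $a\in\nu^\perp$ we have
$$\Delta\log\|x-a\|=\frac{d-2}{\|x-a\|^2},\qquad \nu^T\nabla\log\|x-a\|=\frac{\nu^Tx}{\|x-a\|^2}.$$
Consequently, whatever the weights are,
$$\Delta h-\frac{d-2}{\nu^Tx}\,\nu^T\nabla h=0. \tag{7}$$
This is the Laplace equation of the hyperbolic half-space $\nu^Tx>0$. By the weak maximum principle [15, Theorem 3.1], the minimum of $h$ over a small closed ball centered at $\nu$ is attained on the boundary. So $V(p(b))\le V(p^*)$ for some arbitrarily small $b\ne0$.

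The matrix $I+b\nu^T$ fixes $\nu^\perp$ pointwise, so it is a similarity only for $b=0$ or $b=-2\nu$. Since $p^*$ affinely spans $\mathbb R^d$, we have $p(b)\notin\mathscr S$ for small $b\neq0$. By Lemma 1(i), $V$ does not stabilize the target. $\square$

### 4.2 Stabilization with a bounded number of triangles

We now start from a small triangulated framework and attach all other agents by logarithmic terms. Recall that a framework is *infinitesimally distance rigid* if translations and rotations are the only motions that preserve all edge lengths to first order.

For $k\ge1$, let $\mathcal B_k$ have $d$ pairwise adjacent *core* vertices and $k$ pairwise nonadjacent *outer* vertices, each joined to the whole core.

**Lemma 5.** *Let $(\mathcal B_k,p^*)$ be a target in which each outer point forms an affinely independent set with the core. Then it is infinitesimally distance rigid, and $V_F$ has a nondegenerate minimum at $p^*$.*

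**Proof.** The core and one outer vertex form a simplex. Each further vertex is attached by $d$ edges with independent directions. This proves the first claim.

Under a null vector of the Hessian of $V_F$, all angles of triangles are stationary. By the law of sines, the rates $\dot\ell_{ij}$ agree on the edges of each triangle, and hence on all edges. After subtracting a scaling, all these rates vanish. So the motion is trivial. $\square$

For a new vertex $0$, put $z_j=e_{0j}^*/\|e_{0j}^*\|^2$. At the target, the gradient and the Hessian of $\ell_{0j}$ with respect to $p_0$ form the pair $J(z_j)$, where
$$J(z)=\big(z,\ \|z\|^2I-2zz^T\big)\in\mathbb R^d\times\mathrm{Sym}_d.$$
Here $\mathrm{Sym}_d$ is the space of symmetric matrices. The product has dimension
$$D=d(d+3)/2.$$

**Lemma 6.** *Let $(\mathcal G,p^*)$ be an infinitesimally distance rigid target, and let an admissible $V$ have a nondegenerate minimum at $p^*$. Form a larger target by adding a vertex $0$. Suppose that the $z_j$, $j\in\mathcal N_0$, span $\mathbb R^d$, and that*
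$$\sum_{j\in\mathcal N_0}\alpha_jJ(z_j)=(0,P) \tag{8}$$
*for some numbers $\alpha_j$ and some positive definite $P$. Then the larger target is infinitesimally distance rigid, and $V+V_w$ has a nondegenerate minimum there for some $V_w$ of the form (3).*

**Proof.** See Appendix B. $\square$

In the plane, (8) is impossible because $\|z\|^2I-2zz^T$ has trace zero. The next lemma shows that no such restriction remains for $d\ge3$.

**Lemma 7.** *(i) If $p^*$ is generic and $|\mathcal N_0|\ge D$, then the $J(z_j)$ span $\mathbb R^d\times\mathrm{Sym}_d$.*

*(ii) If $1\le k<D$, there is a nonempty open set of tuples $(z_1,\dots,z_k)$ for which $\sum_j\alpha_jJ(z_j)=(0,P)$, with $P$ positive semidefinite, forces $\alpha=0$.*

**Proof.** A linear functional on $\mathbb R^d\times\mathrm{Sym}_d$ is a pair $(y,Y)$, and
$$\langle(y,Y),J(z)\rangle=y^Tz+z^T\big((\operatorname{tr}Y)I-2Y\big)z. \tag{9}$$
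The map $Y\mapsto(\operatorname{tr}Y)I-2Y$ has eigenvalues $-2$ and $d-2$, so it is invertible. Thus (9) identifies the functionals with the polynomials in $z$ of degree at most two without constant term.

(i) No nonzero functional annihilates all $J(z)$. The determinant of $D$ vectors $J(z_j)$ is therefore a nonzero rational function of the positions, with rational coefficients. It does not vanish at a generic $p^*$.

(ii) Fix $y_0\ne0$. The polynomial of $(y_0,I)$ defines a sphere through the origin, and every quadratic polynomial vanishing on this sphere is a multiple of it. Hence there are nonzero points $z_1,\dots,z_{D-1}$ on the sphere for which the $J(z_j)$ are independent.

After any small perturbation of $z_1,\dots,z_k$, these $D-1$ vectors remain independent. They are annihilated by some $(y,Y)$ close to $(y_0,I)$, so $Y$ is positive definite. If $\sum_{j\le k}\alpha_jJ(z_j)=(0,P)$ with $P$ positive semidefinite, then $\operatorname{tr}(YP)=0$. Thus $P=0$, and independence gives $\alpha=0$. $\square$

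**Theorem 3.** *For $d\ge3$ and every $n\ge d+1$, there is a graph $\mathcal G_n$ on $n$ vertices with maximum degree at most $2D$ and at most $\binom d3+D\binom d2$ triangles that has the following property. For every generic $p^*$, some cost $V_F+V_w$ stabilizes $(\mathcal G_n,p^*)$ with exponential convergence. For $d=3$, the graph has at most $28$ triangles and maximum degree at most $18$.*

**Proof.** If $n\le d+D$, take $\mathcal G_n=\mathcal B_{n-d}$ and use Lemmas 5 and 1(ii).

Otherwise, start from $\mathcal B_D$ and call its outer vertices layer 1. Divide the remaining vertices into layers $2,3,\dots$ of $D$ vertices each, with the last layer possibly smaller. Join each of these vertices to the whole preceding layer. The neighbors of a new vertex are pairwise nonadjacent, so all triangles lie in $\mathcal B_D$. The bounds on degrees and triangles follow.

Lemma 5 applies to $\mathcal B_D$. Add the other vertices one at a time, layer by layer. Each has $D$ earlier neighbors. By Lemma 7(i), its vectors $z_j$ span $\mathbb R^d$ and (8) is solvable with $P=I$. Lemma 6 and induction give a cost $V_F+V_w$ with a nondegenerate minimum at $p^*$, and Lemma 1(ii) applies. $\square$

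**Remark 1.** An agent outside $\mathcal B_D$ uses the input $-\sum_{j\in\mathcal N_i}w_{ij}e_{ij}/\|e_{ij}\|^2$. Under $V_F$ alone it would never move. It can be displaced without changing the shape of any clique, so the framework is not clique rigid under similarities.

**Remark 2.** Near $p^*$, the cost in Theorem 3 is a smooth function of the angles of $\mathcal G_n$, because the framework is infinitesimally angle rigid. Indeed, once the earlier layers are at rest, the angles at their vertices fix the directions of all edges to the next layer, and so fix that layer.

### 4.3 The number of neighbors of an added agent

The number $D$ in the vertex addition cannot be lowered. Let $\mathcal B_k^+$ be $\mathcal B_k$ together with a vertex $0$ joined to the $k$ outer vertices.

**Theorem 4.** *Let $d\ge3$. Among the generic targets on $\mathcal B_k^+$,*

*(i) none is stabilizable if $k\le d$;*

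*(ii) some are stabilizable and some are not if $d<k<D$;*

*(iii) all are stabilizable if $k\ge D$.*

**Proof.** Suppose that $V$ stabilizes the target. Vertex $0$ lies in no triangle. By Lemmas 2 and 4, when only $p_0$ varies, $V$ equals $\sum_jw_{0j}\ell_{0j}$ plus a constant. The other points affinely span $\mathbb R^d$, so moving $p_0$ alone leaves $\mathscr S$. By Lemma 1(i), $p_0^*$ is a strict local minimum of this function.

Hence the $w_{0j}$ are not all zero, and $\sum_jw_{0j}J(z_j)=(0,P)$ with $P$ positive semidefinite. For $k\le d$, this contradicts the independence of the $z_j$, which proves (i). For $k<D$, Lemma 7(ii) excludes it on a nonempty open set of configurations. That set contains generic ones, which proves the negative part of (ii).

Next let $k>d$. If $z_1,\dots,z_{d+1}$ are unit vectors forming a regular simplex centered at the origin, then
$$\sum_{j=1}^{d+1}J(z_j)=\Big(0,\ \frac{(d+1)(d-2)}{d}\,I\Big).$$
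The linear dependence among these $z_j$ varies continuously with them. So (8) remains solvable on an open set of configurations, with $\alpha_j=0$ for $j>d+1$. Lemmas 5, 6 and 1(ii) give the positive part of (ii). Together with Lemma 7(i), they also give (iii). $\square$

## 5 Examples

**Example 1.** The second simulation in [1] shows that $V_F$ fails for an angle rigid pentagon with two triangles. Since $2<n-2$, Corollary 1 shows that every admissible cost fails for it. Likewise, a generic planar framework on a complete bipartite graph with both parts of size at least three is angle rigid, but it is not stabilizable.

**Example 2.** Join vertices $1$ and $2$ to each of $3,4,5,6$, and add the edges $(3,4)$ and $(5,6)$. The four triangles are not linked by shared edges into one class, so there is no spanning triangulated Laman graph. A null vector of $M(p^*)$ is complex affine on $\{1,2,3,4\}$ and on $\{1,2,5,6\}$. The two affine maps agree at two points and hence coincide. By Theorem 1, $V_F$ stabilizes every planar target on this graph.

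**Example 3.** Consider $\mathcal B_4^+$ in $\mathbb R^3$. Put vertex $0$ at the origin and the outer vertices at $(\pm1,0,s)$ and $(0,\pm1,-s)$, where $s>0$. Choose a core triangle whose plane contains none of these points. The equation $\sum_j\alpha_jz_j=0$ forces equal weights, and then $P$ is a multiple of $\operatorname{diag}(s^2,s^2,1-s^2)$. By the arguments for Theorem 4, the target is stabilizable for $s<1$ and is not stabilizable for $s>1$.

## 6 Conclusion

We have characterized the planar targets that a distributed similarity-invariant gradient law can stabilize locally. They are exactly those stabilized by the triangle law of [1], and they need at least $n-2$ triangles. In dimension three and higher, logarithmic terms allow generic targets of any size to be stabilized with a bounded number of triangles, although never with none.

The least number of triangles for which the conclusion of Theorem 3 holds in $\mathbb R^3$ lies between 2 and 28, and we have not determined it. The construction also gives no bound, uniform in $n$, on the convergence rate or the region of attraction. Directed sensing and non-gradient laws are outside the scope of our impossibility results.

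## Appendix A: Proof of Lemma 3

Rows whose triangles cover $r$ vertices have rank at most $r-2$. This proves necessity.

For sufficiency, let $T$ be a minimal dependent set of rows, and restrict $M$ to these rows and to the $r$ vertices they cover. Their dependence $\lambda$ is unique up to a factor and has no zero entry. By algebraic independence, it can be taken to be a rational function of $x$, with $\lambda(x)^TM(x)=0$ identically.

Let $M(x)v=0$. Differentiate the identity in an arbitrary direction $y$ and apply the result to $v$. Since $M$ is linear in its argument, this gives $\lambda^TM(y)v=0$. By (6), $M(y)v=-M(v)y$, so $\lambda^TM(v)=0$.

On each $t\in T$ we have $v=b_tx+c_t\mathbf 1$, and hence $M_t(v)=b_tM_t(x)$. Thus $(\lambda_tb_t)_{t\in T}$ is also a dependence, and all $b_t$ equal one number $b$. By minimality, $T$ does not split into two vertex-disjoint parts, so $v-bx$ is constant.

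The null space therefore has dimension two, and $|T|-1=r-2$. So $T$ covers only $|T|+1$ vertices and violates the count. $\square$

## Appendix B: Proof of Lemma 6

The new edge directions span $\mathbb R^d$, so the larger target is infinitesimally distance rigid. We denote its configuration again by $p^*$.

Put $\Phi=\sum_{j\in\mathcal N_0}\alpha_j\ell_{0j}$. By (8), $\nabla_0\Phi(p^*)=0$. Since $\Phi$ is invariant under rigid motions, the rest of $\nabla\Phi(p^*)$ is orthogonal to the translations and rotations of the old framework. By infinitesimal distance rigidity, there are constants $c_{ij}$ on the old edges such that
$$\nabla\Phi(p^*)=\sum_{(i,j)\in\mathcal E}c_{ij}\nabla\ell_{ij}(p^*).$$
Take the inner product with $p^*$ and use $p^T\nabla\ell_{ij}(p)=1$. This gives $\sum_j\alpha_j=\sum c_{ij}$. Hence
$$\Psi=\Phi-\sum_{(i,j)\in\mathcal E}c_{ij}\ell_{ij}$$
has the form (3), and $\nabla\Psi(p^*)=0$.

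We finish with the usual prestress argument [11]. Regard $V$ as a cost for the larger target, and let $Q_V$ and $Q_\Psi$ be the Hessian forms at $p^*$. By (4), both descend to the quotient by the trivial motions.

On this quotient, $Q_V$ is positive semidefinite, and its null space $Z$ is represented by the motions of vertex $0$ alone. On $Z$, the form $Q_\Psi$ is given by $P$. With respect to a complement of $Z$ and $Z$ itself,
$$Q_V+\varepsilon Q_\Psi=\begin{pmatrix}A+\varepsilon B&\varepsilon C\\ \varepsilon C^T&\varepsilon P\end{pmatrix},$$
where $A$ is positive definite. For small $\varepsilon>0$, both $\varepsilon P$ and its Schur complement $A+\varepsilon(B-CP^{-1}C^T)$ are positive definite. Thus $V+\varepsilon\Psi$ has a nondegenerate minimum at $p^*$, and we take $V_w=\varepsilon\Psi$. $\square$
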